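# The Unavoidable Bias of Non-negative Differentially Private Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding mean-zero noise to the margins of a contingency table gives a private and unbiased release, but the result need not be the margins of any table. Yang, Fienberg and Rinaldo [21] observed that restoring consistency introduces a further distortion, and that the released sample size can be greatly inflated. We determine how far another mechanism could reduce these effects. Fix $d\ge2$ and $\epsilon\le1$, and consider all $d$-way margins of $k$ variables with $r$ categories each. Every $\epsilon$-differentially private mechanism that outputs a non-negative table has, on some table of at most $n$ records, an average $L_1$ bias per margin of order at least
$$\min\{n,\ (nkr^d/\epsilon)^{1/2},\ r^dk^{(d+1)/2}/\epsilon\},$$
however large its variance. Known methods achieve a total error within a factor $O(\sqrt{\log r})$ of this bound. We prove an analogous result for $(\epsilon,\delta)$-privacy with small $\delta\le n^{-2}$ and released total at most $\delta^{-1/2}$. Finally, for binary margins that take one variable from each of $d$ equal groups, with $k$ and $n$ large, unbiased interactions under $\epsilon$-privacy cost a worst-case inflation of the expected sample size by $\Theta(k^d/\epsilon)$.

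**Keywords and phrases:** Bias; Fingerprinting; Infeasible tables; Privacy-protected marginals; Sample size inflation.

## 1 Introduction

The margins of a multi-way table are the sufficient statistics of hierarchical log-linear models, and they make up much of what statistical agencies publish. Users expect published margins to be consistent, that is, to come from one table with non-negative entries. Barak et al. [2] reconciled this requirement with differential privacy [6] by perturbing Fourier coefficients and then fitting a non-negative table by linear programming.

Yang, Fienberg and Rinaldo [21] proposed an extension to non-binary tables and studied both procedures empirically. They found that the perturbed margins are often infeasible and that the fitted table can hold far too many records. They also pointed out that the distortion added by the fitting step is hard to quantify. Since the noise has mean zero, any bias arises in post-processing. One might hope to remove it with a better mechanism, perhaps at some cost in variance.

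The *total error* of private marginal release has been studied extensively. Kasiviswanathan et al. [12] and Bun et al. [3] gave lower bounds. For binary variables, Nikolov [15] obtained tight bounds under pure privacy, and Lyu and Talwar [13] did so for two-way margins under approximate privacy. These results do not bound the bias from below, since they also apply to unbiased noise addition.

Less is known about *bias*. McGlinchey and Mason [14] and Zhu et al. [22] analyzed ways of making noisy counts non-negative. Abowd et al. [1] showed that non-negativity forces a trade-off between the mean squared errors of the cells of a histogram and of their sum. Raskhodnikova et al. [18] and the recent preprint [4] bounded the accuracy of the whole law of one private synthetic record. For unrestricted distributions this corresponds to the saturated model. Kamath et al. [10] studied the bias of private estimators of a population mean, with no consistency constraint. When only low-order margins matter, a mechanism can spread its output over exponentially many cells in order to get the margins right on average. We know of no earlier lower bound that determines how much this freedom can help.

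We show that, for a fixed order $d\ge2$ and a fixed number of categories, the least worst-case bias has the same order as the least worst-case total error. Sections 2 and 3 give definitions, and Section 4 states the results. Section 5 proves the lower bounds, first for binary and then for non-binary tables. Section 6 gives the upper bounds and shows that one-way margins behave differently.

## 2 Differential Privacy

Two databases are *neighbors* if they have the same size and differ in one record.

**Definition 1.** A mechanism $K$ is *$(\epsilon,\delta)$-differentially private* if, for all neighbors $f,f'$ and all measurable sets $S$,
$$\Pr[K(f)\in S]\le e^\epsilon\Pr[K(f')\in S]+\delta .$$

The sample size is thus public, which only strengthens a lower bound. Mechanisms act on databases of at most $n$ records. Throughout we assume
$$0<\epsilon\le1,\qquad 0\le\delta\le\min\{\delta_0,n^{-2}\},\tag{1}$$
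where $\delta_0>0$ is a small absolute constant. Pure privacy is the case $\delta=0$, in which $\log(1/\delta)=\infty$.

## 3 Notation for Contingency Tables

Let $\Omega=[r]^k$ be the set of cells. A *table* is a non-negative vector $f\in\mathbb R^\Omega$, with total $|f|=\sum_xf(x)$. A *database* is an integer table. For $\alpha\subseteq[k]$, let $C^\alpha f$ be the $\alpha$-margin of $f$. For $v\in\mathbb R^\Omega$ put
$$\|v\|_{(d)}=\binom kd^{-1}\sum_{|\alpha|=d}\|C^\alpha v\|_1 .$$
Lower bounds on this average also hold for the maximum over margins used in [2, 21]. Marginalization does not increase the $L_1$ norm, so $\|v\|_{(2)}\le\|v\|_{(d)}$ for $d\ge2$.

When $r=2$ we code the categories as $\pm1$ and call $\hat f(S)=\sum_xf(x)\prod_{j\in S}x_j$ the *$S$-interaction*. Up to scale, this is the Fourier coefficient used in [2].

**Definition 2.** A mechanism $K$ is *consistent* if $K(f)$ is always a table and has a finite mean $\mu_f=E\,K(f)$. When $\delta>0$ we also require $|K(f)|\le\delta^{-1/2}$. The *bias* of $K$ at $f$ is $\|\mu_f-f\|_{(d)}$.

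Some cap is needed when $\delta>0$, because releasing $f/\delta$ with probability $\delta$, and the empty table otherwise, is private and unbiased. By (1), every mechanism that preserves the sample size obeys our cap.

We write $c,C$ for positive absolute constants and $c_d,C_d$ for positive constants depending only on $d$. Their values may change between occurrences.

## 4 The Bias-Consistency Trade-off

Set
$$\tau=\frac{\sqrt{k\min\{k,\log(1/\delta)\}}}{\epsilon},\qquad 
\Phi=\min\Big\{n,\ \sqrt{n\tau r^d},\ \tau r^dk^{(d-1)/2}\Big\}.$$
Under pure privacy, $\tau=k/\epsilon$.

**Theorem 1.** *Let $k\ge d\ge2$, $r\ge2$ and $n\ge1$, and assume (1).*

*(a) Every consistent $(\epsilon,\delta)$-differentially private mechanism has bias at least $c_d\Phi$ at some database of at most $n$ records.*

*(b) Some such mechanism outputs a database of the same size as its input and satisfies $E\|K(f)-f\|_{(d)}\le C\sqrt{\log r}\,\Phi$ whenever $|f|\le n$.*

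Part (a) is our main result, and part (b) follows from known methods. Bias never exceeds expected error. For fixed $d$ and $r$, the minimax bias and the minimax error are therefore both of order $\Phi$.

One can try to protect the interactions by moving all the bias into the sample size. Let $r=2$, and let $J_1,\dots,J_d$ be disjoint groups of $\lfloor k/d\rfloor$ variables. Let $\mathcal P$ be the collection of margins with one variable from each group, and let $\mathcal B$ be its downward closure.

**Theorem 2.** *Let $d\ge2$, let $k$ be sufficiently large in terms of $d$, let $n\ge\tau k^{d-1}$, and assume (1).*

*(a) Suppose that a consistent $(\epsilon,\delta)$-differentially private mechanism satisfies*
$$\frac1{|\mathcal P|}\sum_{S\in\mathcal P}|\hat\mu_f(S)-\hat f(S)|\le c_d\,\tau k^{(d-1)/2}$$
*for all databases with $|f|\le n$, where $c_d$ is sufficiently small. Then $|\mu_f|\ge|f|+c_d\,\tau k^{d-1}$ for one of these databases.*

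*(b) There is a consistent $(\epsilon,0)$-differentially private mechanism such that, for every database $f$, we have $\hat\mu_f(S)=\hat f(S)$ for all non-empty $S\in\mathcal B$, and $|\mu_f|\le|f|+2^{d+1}|\mathcal B|/\epsilon$.*

Since $|\mathcal B|\le k^d$, the two parts match under pure privacy. The necessary inflation is $\Theta(k^d/\epsilon)$, larger by a factor of order $k^{(d-1)/2}$ than the bias that it removes.

**Remarks**

1. Bias does not average out. If a mechanism is run separately in $G$ areas that each hold the table of Theorem 1(a), the sum of the releases has expected error at least $c_dG\Phi$. Independent Laplace or Gaussian noise accumulates only like $\sqrt G$.
2. The infeasibility seen in [21] is not peculiar to Laplace noise. Take any unbiased, purely private release of the $d$-way margins, and replace it by a table whose margins are nearest in average $L_1$ distance. The resulting bias is at most the expected distance moved. That distance is therefore at least $c_d\Phi$ on some database.
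3. The hard tables have at most $r^dk^d$ non-zero cells out of $r^k$. For large $k$ they are large sparse tables, the case of concern in [21].

## 5 Lower Bounds for Consistent Mechanisms

We use privacy only through the following property of the mean.

**Lemma 1.** *Let $K$ be consistent and $(\epsilon,\delta)$-differentially private. If $f,f'$ have the same size and differ in at most $w$ records, then for every $g:\Omega\to[0,1]$,*
$$\langle\mu_f,g\rangle\le e^{w\epsilon}\big(\langle\mu_{f'},g\rangle+w\sqrt\delta\big).\tag{2}$$

*Proof.* For neighbors, apply Definition 1 to the event $\langle K(\cdot),g\rangle>t$ and integrate over $0<t<\delta^{-1/2}$. This gives $\langle\mu_f,g\rangle\le e^\epsilon\langle\mu_{f'},g\rangle+\sqrt\delta$. Now iterate. ∎

We call any map $f\mapsto\mu_f$ from databases to tables *stable* if it satisfies (2).

The plan is to build a test function from the $d$-way interactions whose average over the true records is close to $1$. At *every* cell, it will be at most $0.92$ plus a term that stability keeps small on average. Non-negativity allows us to integrate this pointwise bound against $\mu_f$.

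Several ingredients are borrowed. Combining many fingerprinting instances within one set of margins follows [3, 13]. Identity (5) below is a fingerprinting identity of the kind used in [11, 13, 17]. Repeating records to gain a factor $\sqrt{\log(1/\delta)}$ is an idea from [19]. Lemma 2 is a weak form of the robust Khintchine inequality [5]; see also [8]. The step that removes any assumption on the variance is the pointwise bound of Lemma 3.

### 5.1 Binary Tables

Consider binary variables in blocks $I_1,\dots,I_{d-1}$ of size $a$, a power of two, and a block $I_d$ of size $b$. Write a cell as $y=(y^1,\dots,y^{d-1},z)$, with $z=z(y)\in\{\pm1\}^b$, and call $(y^1,\dots,y^{d-1})$ its *address*. Put $M=a^{d-1}$ and
$$u(y)=y^1\otimes\cdots\otimes y^{d-1}\in\{\pm1\}^M .$$
A *transversal* is a set with one variable from each block. The transversal interactions of $v$ are the entries of the $M\times b$ matrix $\sum_yv(y)u(y)z(y)^\top$. Let $\|v\|_T$ be the average of their absolute values.

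**Proposition 1.** *Let $\kappa=10^{-5}$. There are absolute constants $\eta\in(0,1]$, $B$ and $b_0$ with the following property. Suppose that $b\ge b_0$ and $(d-1)a\le\eta b$. Let $p\ge1$, and let $s,h,w$ be positive integers with*
$$s\le M,\qquad h\le\kappa\sqrt{b/p},\qquad w\epsilon\le p,\qquad e^p\sqrt\delta\le\kappa.\tag{3}$$
*Then there is a random database $f$ of exactly $\nu=shw$ records such that every stable map satisfies*
$$B\sqrt s\;E\|\mu_f-f\|_T+3\,E(|\mu_f|-\nu)_+\ \ge\ 0.03\,\nu .$$

**The database.** Choose $s$ distinct addresses in which every block is a row of a fixed $a\times a$ Hadamard matrix. Their vectors $u$ are orthogonal. Let $H$ be the $M\times s$ matrix with these vectors as its columns $H_i$, so that $H^\top H=MI$.

For $i\le s$ and $j\le b$, draw $\xi_{ij}$ independently with density $e^{-|\xi|/100}/200$. Put
$$\theta_{ij}=\operatorname{sign}\xi_{ij},\qquad m_{ij}=\tanh\xi_{ij}.$$
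The $\theta_{ij}$ are independent uniform signs. We write $\theta_i$ and $m_i$ for the $i$-th rows of these matrices. Given $\xi$, draw independent vectors $z_{i\ell}\in\{\pm1\}^b$, for $i\le s$ and $\ell\le h$, each with independent coordinates and mean $m_i$. For each $(i,\ell)$, the database $f$ holds $w$ copies of the record with the $i$-th address and last block $z_{i\ell}$.

**The test function.** Let $\phi_i(y)=\langle u(y),H_i\rangle/M$. Orthogonality gives $\sum_i\phi_i(y)^2\le1$. Define
$$P(y)=\frac{u(y)^\top H\theta\,z(y)}{Mb}=\frac1b\sum_i\phi_i(y)\langle\theta_i,z(y)\rangle .$$
At record $(i,\ell)$, the function $P$ equals $\langle\theta_i,z_{i\ell}\rangle/b$. Hence
$$E\langle f,P\rangle=\nu\,E\tanh|\xi_{11}|\ge\nu\Big(1-\frac1{100}\int_0^\infty(1-\tanh t)\,dt\Big)\ge0.99\,\nu.\tag{4}$$

Let $\psi_i=\phi_i\,\mathbf 1\{|\phi_i|>1/2\}$, and isolate the part of $P$ that comes from large coefficients:
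$$D(y)=\frac1b\sum_i\psi_i(y)\langle\theta_i,z(y)\rangle .$$
The functions $\psi_i$ are not random. They satisfy $\sum_i|\psi_i|\le2\sum_i\phi_i^2\le2$, so $|D|\le2$.

Finally, let $V$ be the matrix $H\theta$ with each entry clipped to $[-B\sqrt s,B\sqrt s]$. The test function is
$$Q(y)=\frac{u(y)^\top Vz(y)}{Mb}.$$
By construction, $|\langle v,Q\rangle|\le B\sqrt s\,\|v\|_T$ for every $v$.

**Lemma 2.** *Let $\sum_i\phi_i^2\le1$, let $\vartheta_i$ be independent uniform signs, and put $S=\sum_{i:|\phi_i|\le1/2}\phi_i\vartheta_i$. Then $E|S|\le0.9$.*

*Proof.* If some $|\phi_i|>1/2$, then $E|S|\le(ES^2)^{1/2}\le\sqrt3/2$. Otherwise $E\cos(\pi S)=\prod_i\cos(\pi\phi_i)\ge0$. Since $1+\cos(\pi t)\le\frac{\pi^2}2(|t|-1)^2$ for all real $t$,
$$1\le\frac{\pi^2}2E(|S|-1)^2\le\pi^2(1-E|S|).$$
Thus $E|S|\le1-\pi^{-2}<0.9$. ∎

We need two standard concentration inequalities [20, Theorems 2.6.2 and 5.2.16].

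* *Hoeffding's inequality.* The average of $b$ independent variables of sub-Gaussian norm at most $C_0$ deviates from its mean by more than $t$ with probability at most $2e^{-cbt^2/C_0^2}$.
* *Talagrand's inequality.* If $\Gamma$ is convex and $L$-Lipschitz on $[-1,1]^s$ in the Euclidean norm, and $\vartheta$ is uniform on $\{\pm1\}^s$, then $\Gamma(\vartheta)-E\Gamma(\vartheta)$ has sub-Gaussian norm at most $CL$.

**Lemma 3.** *For suitable absolute constants $\eta,B,b_0$, with probability at least $299/300$, every cell $y$ satisfies*
$$P(y)\le0.91+D(y)\qquad\text{and}\qquad|P(y)-Q(y)|\le0.01 .$$

*Proof.* Fix an address, which fixes $u$, $\phi_i$ and $\psi_i$. For every $z$,
$$P-D\le\frac1b\sum_j|S_j|,\qquad S_j=\sum_i(\phi_i-\psi_i)\theta_{ij}.$$
The $S_j$ are independent and have sub-Gaussian norm at most $C$. By Lemma 2, $E|S_j|\le0.9$.

To treat the clipping, define the convex function
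$$\Gamma(\vartheta)=\frac1M\sum_{q=1}^M\big(u_q(H\vartheta)_q-B\sqrt s\big)_+ .$$
Let $\theta_{\cdot j}$ be the $j$-th column of $\theta$, and put $F_j=\Gamma(\theta_{\cdot j})-\Gamma(-\theta_{\cdot j})$. Then $P-Q=b^{-1}\sum_jz_jF_j$, so $|P-Q|\le b^{-1}\sum_j|F_j|$ for every $z$.

For $\vartheta\in[-1,1]^s$ we have $\|H\vartheta\|_2^2\le Ms$, so at most $M/B^2$ terms of $\Gamma(\vartheta)$ are positive. Almost everywhere on the cube, the gradient of $\Gamma$ is therefore $M^{-1}H^\top u'$, where $u'$ has at most $M/B^2$ non-zero entries, each $\pm1$. Since $H$ has operator norm $\sqrt M$, the function $\Gamma$ is $(1/B)$-Lipschitz on the cube.

The variables $\Gamma(\theta_{\cdot j})$ and $\Gamma(-\theta_{\cdot j})$ have the same mean. By Talagrand's inequality, the independent variables $F_j$ have sub-Gaussian norm at most $C/B$. Fix $B\ge1$ so large that $E|F_j|\le0.005$.

By Hoeffding's inequality, the two conclusions hold at this address, for all $z$, except with probability $4e^{-c_0b}$, where $c_0>0$ is absolute. There are $2^{(d-1)a}\le2^{\eta b}$ addresses in all. Take $\eta=\min\{c_0,1\}$ and $b_0$ large, and apply a union bound. ∎

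**Lemma 4.** *Under (3), every stable map satisfies $E\langle\mu_f,D\rangle\le0.01\,(E|\mu_f|+\nu)$.*

*Proof.* Given $\xi$, the coordinate $z_{i\ell j}$ equals $t\in\{\pm1\}$ with probability $e^{t\xi_{ij}}/(2\cosh\xi_{ij})$. For any real function $F$ of the database, it follows that
$$\frac{\partial}{\partial\xi_{ij}}E[F(f)\mid\xi]=E\Big[F(f)\sum_\ell(z_{i\ell j}-m_{ij})\,\Big|\,\xi\Big].$$
The logarithmic derivative of the density of $\xi_{ij}$ is $-\theta_{ij}/100$. Also, $F(f)$ takes only finitely many values, so we may integrate by parts to obtain
$$E[F(f)\theta_{ij}]=100\,E\Big[F(f)\sum_\ell(z_{i\ell j}-m_{ij})\Big].\tag{5}$$
Apply this with $F(f)=\mu_f(y)$, multiply by $\psi_i(y)z_j(y)/b$, and sum over $y,i,j$. With $X_{i\ell}(y)=|\langle z(y),z_{i\ell}-m_i\rangle|$, we obtain
$$E\langle\mu_f,D\rangle\le\frac{100}b\sum_{i,\ell}E\langle\mu_f,|\psi_i|X_{i\ell}\rangle.\tag{6}$$

Fix $(i,\ell)$. Put $\lambda=\sqrt{2bp}$ and $g=|\psi_i|(X_{i\ell}-\lambda)_+$, so that $0\le g\le2b$. Form $f'$ from $f$ by replacing $z_{i\ell}$ with a fresh draw given $\xi$. Then $f'$ has the same law as $f$ and differs from it in at most $w$ records. By (2) and (3), every realization satisfies
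$$\langle\mu_f,g\rangle\le e^p\langle\mu_{f'},g\rangle+2bw\kappa .$$

Given $\xi$ and $f'$, the vector $z_{i\ell}$ still has independent coordinates and mean $m_i$. Hoeffding's bound for bounded variables gives $\Pr[X_{i\ell}(y)>t\mid\xi,f']\le2e^{-t^2/(2b)}$. Integrating over $t>\lambda$,
$$E[g(y)\mid\xi,f']\le|\psi_i(y)|\,\frac{2b}\lambda\,e^{-p}\le|\psi_i(y)|\,\lambda e^{-p}.$$
Since $|\psi_i|X_{i\ell}\le\lambda|\psi_i|+g$, we conclude that
$$E\langle\mu_f,|\psi_i|X_{i\ell}\rangle\le2\lambda\,E\langle\mu_f,|\psi_i|\rangle+2bw\kappa .$$
Insert this into (6) and use $\sum_i|\psi_i|\le2$:
$$E\langle\mu_f,D\rangle\le400\,h\sqrt{2p/b}\;E|\mu_f|+200\,\kappa\nu .$$
By (3), both coefficients are less than $0.01$. ∎

*Proof of Proposition 1.* Let $\mathcal E$ be the event of Lemma 3, let $\Delta=(|\mu_f|-\nu)_+$, and put
$$Y=\langle f,P\rangle-0.01\nu-0.92|\mu_f|-\langle\mu_f,D\rangle .$$
On $\mathcal E$ we have $P-0.01\le Q\le0.92+D$ at every cell. Because $f$ and $\mu_f$ are non-negative, on $\mathcal E$
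$$B\sqrt s\,\|\mu_f-f\|_T\ge\langle f-\mu_f,Q\rangle\ge Y .$$
We always have $Y\le\nu+2|\mu_f|\le3\nu+2\Delta$. So for every realization,
$$B\sqrt s\,\|\mu_f-f\|_T\ge Y-3\nu\,\mathbf 1_{\mathcal E^c}-2\Delta .$$
By (4) and Lemma 4,
$$EY\ge0.97\nu-0.93\,E|\mu_f|\ge0.04\nu-0.93\,E\Delta .$$
Taking expectations and using $\Pr(\mathcal E^c)\le1/300$ completes the proof. ∎

**Choice of parameters.** From now on let $b=\lfloor k/d\rfloor$, and let $a$ be the largest power of two with $(d-1)a\le\eta b$. Take $\delta_0=\kappa^4$ and
$$p=\min\{\kappa^2b,\tfrac14\log(1/\delta)\},\qquad w_0=\lfloor p/\epsilon\rfloor,\qquad h_0=\lfloor\kappa\sqrt{b/p}\rfloor .$$
There is $k_0(d)$ such that for $k\ge k_0(d)$ we have $b\ge b_0$, $a\ge2$ and $p,w_0,h_0\ge1$. For such $k$, condition (3) holds whenever $s\le M$, $h\le h_0$ and $w\le w_0$. Moreover,
$$a\ge c_dk,\qquad c_dk^{d-1}\le M\le k^{d-1},\qquad c_d\tau\le h_0w_0\le\tau.\tag{7}$$

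*Proof of Theorem 2(a).* Choose blocks $I_l\subseteq J_l$. Hold all other variables constant in the input, and sum them out of $\mu_f$. The resulting map is stable. Apply Proposition 1 with $s=M$, $h=h_0$ and $w=w_0$. By (7), $c_d\tau k^{d-1}\le\nu\le n$.

The transversals form a fraction $(a/b)^{d-1}$ of $\mathcal P$, and this fraction is bounded below in terms of $d$. If the constant in the hypothesis is small enough, it follows that $B\sqrt M\|\mu_f-f\|_T\le0.015\nu$ for every $f$. Hence $E(|\mu_f|-\nu)_+\ge0.005\nu$, and some realization of $f$ has the stated inflation. ∎

### 5.2 Non-binary Tables

We place independent copies of the binary construction on disjoint sets of cells. A released record may mix categories that belong to different copies, and we use the two-way margins to bound the weight of such records. The argument includes the case $r=2$.

*Proof of Theorem 1(a).* Assume first that $k\ge k_0(d)$.

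*Step 1: the database.* Let $\rho=\lfloor r/2\rfloor$. Identify $2\rho$ of the categories with pairs consisting of a *label* in $[\rho]$ and a *sign*. If $r$ is odd, give the remaining category label $0$ and sign $+1$.

For $\gamma\in[\rho]^d$, embed the binary cells of Section 5.1 in $\Omega$ as follows. Keep their signs, give all variables of $I_l$ the label $\gamma_l$, and hold the variables outside the blocks constant. Choose $G\le\rho^d$ distinct vectors $\gamma$; all sums over $\gamma$ below range over these. For each one, embed an independent copy $f_\gamma$ of the database of Proposition 1. Let $f$ be the sum of the embedded copies. Step 4 will ensure that $|f|=G\nu\le n$.

*Step 2: separating the copies.* Let $\alpha$ be a uniformly random transversal. For $x\in\Omega$, let $\operatorname{lab}_\alpha(x)$ be the vector of labels of $x$ on $\alpha$, and let $\chi_\alpha(x)$ be the product of its signs on $\alpha$. Let $\operatorname{sgn}(x)$ be its vector of signs on all the blocks. Put
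$$\pi_\gamma(x)=\Pr_\alpha[\operatorname{lab}_\alpha(x)=\gamma],\qquad(\Pi_\gamma v)(y)=\sum_{x:\operatorname{sgn}(x)=y}\pi_\gamma(x)v(x).$$
Then $\Pi_\gamma f=f_\gamma$. With the other copies fixed, the map $f_\gamma\mapsto\Pi_\gamma\mu_f$ is stable, because $0\le\pi_\gamma\le1$. Write $v=\mu_f-f$. Applying Proposition 1 conditionally to each copy and summing gives
$$E\sum_\gamma\Big(B\sqrt s\,\|\Pi_\gamma v\|_T+3|\langle v,\pi_\gamma\rangle|\Big)\ge0.03\,G\nu.\tag{8}$$

*Step 3: comparison with the margins.* Let $\iota_{\alpha\gamma}(x)=\mathbf 1\{\operatorname{lab}_\alpha(x)=\gamma\}$. For fixed $\alpha$, these functions depend only on $x_\alpha$ and have disjoint supports. Since $\pi_\gamma=E_\alpha\iota_{\alpha\gamma}$, we obtain
$$\sum_\gamma|\langle v,\pi_\gamma\rangle|\le E_\alpha\|C^\alpha v\|_1,\qquad\sum_\gamma|\langle v,\iota_{\alpha\gamma}\chi_\alpha\rangle|\le\|C^\alpha v\|_1.\tag{9}$$

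Next, $\|\Pi_\gamma v\|_T=E_\alpha|\langle v,\pi_\gamma\chi_\alpha\rangle|$. The difference $\pi_\gamma-\iota_{\alpha\gamma}$ vanishes on the support of $f$. If $\alpha'$ is an independent transversal, then
$$\sum_\gamma|\pi_\gamma(x)-\iota_{\alpha\gamma}(x)|\le2\Pr_{\alpha'}[\operatorname{lab}_{\alpha'}(x)\ne\operatorname{lab}_\alpha(x)].$$
Let $U_{jj'}$ be the mass that $\mu_f$ gives to cells in which variables $j$ and $j'$ have different labels. A union bound over the blocks, together with (9), gives
$$\sum_\gamma\|\Pi_\gamma v\|_T\le E_\alpha\|C^\alpha v\|_1+2\sum_{l=1}^d\frac1{|I_l|^2}\sum_{j,j'\in I_l}U_{jj'}.\tag{10}$$
We have $U_{jj}=0$. No record of $f$ has two different labels in one block, so $U_{jj'}\le\|C^{\{j,j'\}}v\|_1$ for distinct $j,j'\in I_l$.

Each block has at least $c_dk$ variables. Hence $E_\alpha\|C^\alpha v\|_1\le C_d\|v\|_{(d)}$, and the last term of (10) is at most $C_d\|v\|_{(2)}\le C_d\|v\|_{(d)}$. Combining (8), (9) and (10) yields
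$$E\|\mu_f-f\|_{(d)}\ge c_d\,whG\sqrt s.\tag{11}$$

*Step 4: the parameters.* Choose the integers $w,h,G,s$ in this order. Take each as large as possible, subject to the respective caps $w_0,h_0,\rho^d,M$ and to the running product being at most $n$. Once any cap is not reached, the running product exceeds $n/2$. By (7),
$$whG\ge c_d\min\{n,\tau r^d\},\qquad whGs\ge c_d\min\{n,\tau r^dk^{d-1}\}.$$
The geometric mean of the two minima is $\Phi$. So by (11), some realization of $f$ has bias at least $c_d\Phi$.

*Step 5: small $k$.* If $k<k_0(d)$, then $\Phi\le C_d\min\{n,r^d/\epsilon\}$. There are also at most $C_d$ margins, so it suffices to bound the bias in one of them. Let $t=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $G=\min\{\lfloor n/t\rfloor,\lfloor r^d/2\rfloor\}$. Take $G$ disjoint pairs of cells of this margin. Independently in each pair, put $t$ records in a uniformly chosen cell, holding the other variables constant.

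For one pair, let $m_1$ and $m_0$ be the expected masses that $\mu_f$ gives to its occupied and its empty cell. Exchanging the two cells changes $t$ records and preserves the law of $f$, so (2) gives $m_1\le e(m_0+t\sqrt\delta)$. The pair's expected contribution to the $L_1$ bias is at least
$$|t-m_1|+m_0\ge(t-m_1)/e+m_0\ge t/e-t\sqrt\delta\ge t/4 .$$
Finally, $Gt\ge c\min\{n,r^d/\epsilon\}$. ∎

## 6 Differential Privacy Mechanisms and Upper Bounds

### 6.1 Total Error

*Proof of Theorem 1(b).* Stack the matrices $C^\alpha$ with $|\alpha|=d$, and divide by $\binom kd^{1/2}$. The resulting matrix $A$ has $N\le k^dr^d$ rows, and its columns $A_x$ are unit vectors. By the Cauchy–Schwarz inequality, $\|v\|_{(d)}\le r^{d/2}\|Av\|_2$.

Given a private estimate of $Af$, release a database $g$ of size $|f|$ for which $Ag$ is nearest to the estimate. This at most doubles the Euclidean error. It also ensures that $\|g-f\|_{(d)}\le2n$, which accounts for the first term of $\Phi$.

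Suppose that $\log(1/\delta)\ge k$. Nikolov [15, Theorem 2], restated for counts, gives an $(\epsilon,0)$-private estimate with expected Euclidean error at most
$$C\,\omega\min\{\sqrt N/\epsilon,\sqrt{n/\epsilon}\}.$$
Here $\omega=E\max_x\langle Z,A_x\rangle$ for a standard Gaussian vector $Z$, so $\omega\le\sqrt{2k\log r}$. Multiplying by $r^{d/2}$ gives the other two terms of $\Phi$, with a factor $C\sqrt{\log r}$.

Otherwise, add Gaussian noise $Z$ with coordinate standard deviation $\sigma=C\sqrt{\log(1/\delta)}/\epsilon$. This is $(\epsilon,\delta)$-private [7, Theorem A.1]. As in [16], the minimality of $g$ gives
$$\|A(g-f)\|_2^2\le2\langle Z,A(g-f)\rangle\le4n\max_x|\langle Z,A_x\rangle| .$$
Thus $E\|A(g-f)\|_2\le C\min\{\sigma\sqrt N,\ (n\sigma\sqrt{k\log r})^{1/2}\}$. Multiplying by $r^{d/2}$ again gives the claim. ∎

### 6.2 Unbiased Interactions

Let $N=|\mathcal B|-1$, and let $\chi(x)\in\mathbb R^N$ list the products $\prod_{j\in S}x_j$ for non-empty $S\in\mathcal B$. These vectors span $\mathbb R^N$, so $\operatorname{conv}\{\pm\chi(x)\}$ is the unit ball of a norm $\|\cdot\|_*$. The mechanism in Table 1 uses the $K$-norm noise of Hardt and Talwar [9]. Its linear program matches the noisy interactions exactly and leaves the total free.

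**Table 1.** A consistent mechanism with unbiased interactions.

> 1. Inputs: a privacy parameter $\epsilon$ and a binary database $f$.
> 2. Draw $Z\in\mathbb R^N$ with density proportional to $\exp(-\epsilon\|Z\|_*/2)$.
> 3. Compute $\zeta=\sum_xf(x)\chi(x)+Z$.
> 4. Using only $\zeta$, find $g\ge0$ minimizing $|g|$ subject to $\sum_xg(x)\chi(x)=\zeta$.
> 5. Round each $g(x)$ up or down at random, preserving its mean, and return the result.

*Proof of Theorem 2(b).* Changing one record moves $\sum_xf(x)\chi(x)$ by at most $2$ in the norm $\|\cdot\|_*$. So $\zeta$ is $(\epsilon,0)$-private, and hence so is the output. By symmetry $EZ=0$. The variable $\|Z\|_*$ has a Gamma distribution with mean $2N/\epsilon$.

Consider the $2^d$ cells obtained from $x$ by choosing a subset of the groups $J_l$ and reversing all signs in those groups. Each non-empty $S\in\mathcal B$ meets some group in exactly one variable, so the vectors $\chi$ of these cells sum to zero. Thus $-\chi(x)$ is a sum of $2^d-1$ vectors $\chi(x')$.

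It follows that $Z=\sum_xg_0(x)\chi(x)$ for some table $g_0$ with $|g_0|\le2^d\|Z\|_*$. The table $f+g_0$ is feasible in step 4. Therefore the interactions of the output are unbiased, and its expected total is at most $|f|+2^{d+1}N/\epsilon$. ∎

### 6.3 One-way Margins

The assumption $d\ge2$ in Theorem 1(a) cannot be dropped.

**Proposition 2.** *Assume (1) with $\delta>0$. There is a consistent $(\epsilon,\delta)$-differentially private mechanism such that, whenever $|f|\le n$,*
$$\|\mu_f-f\|_{(1)}\le\frac C\epsilon\Big(\sqrt{kr\log(1/\delta)}+r\log(1/\delta)\Big).$$

*Proof.* Let $\lambda=C\epsilon^{-1}\big(\sqrt{k\log(1/\delta)/r}+\log(1/\delta)\big)$, and write $f_j=C^{\{j\}}f$. Draw one record $Y$ with independent coordinates, where
$$\Pr[Y_j=i]=\frac{f_j(i)+\lambda}{|f|+\lambda r},$$
and release $|f|$ copies of it. The $L_1$ bias of margin $j$ is
$$\sum_i\frac{\lambda\,\big||f|-rf_j(i)\big|}{|f|+\lambda r}\le2\lambda r .$$

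For neighbors $f,f'$, the log-likelihood ratio of $Y$ under $f$ is a sum of $k$ independent terms $L_j$. At most two counts of margin $j$ change, each by one. The inequality $\log(1+t)\le t$ gives $|L_j|\le1/\lambda$ and $EL_j^2\le3/(\lambda^2r)$. Bounding relative entropy by the $\chi^2$ divergence gives $EL_j\le2/(\lambda^2r)$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\sum_jL_j\le\frac{2k}{\lambda^2r}+\sqrt{\frac{6k\log(1/\delta)}{\lambda^2r}}+\frac{2\log(1/\delta)}\lambda\le\epsilon,$$
provided that $C$ is large enough. This implies $(\epsilon,\delta)$-privacy. ∎

*Example 1.* Take $r=k$, $\epsilon=1$, $n=k^2$ and $\delta=k^{-4}$, with $k$ large. Proposition 2 gives a bias of $O(k\log k)$, whereas $\Phi$ evaluated at $d=1$ has order $k^{3/2}\sqrt{\log k}$.

## 7 Conclusions

We have shown that systematic distortion, of the kind reported by Yang, Fienberg and Rinaldo, follows from privacy and non-negativity alone. For all margins of a fixed order $d\ge2$ and a fixed number of categories, no consistent mechanism has worst-case bias of smaller order than the optimal total error. For the binary grouped margins of Theorem 2, the interactions can be made unbiased under pure privacy, at a necessary and sufficient cost of order $1/\epsilon$ additional records per model parameter.

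These are worst-case statements over tables of at most $n$ records. We have not optimized the constants, and they give no numerical guidance for tables as small as those analyzed in [21]. The factor $\sqrt{\log r}$ in Theorem 1 remains to be closed. We also leave open matching upper bounds on the inflation for approximate privacy and for the full collection of $d$-way margins.

For practice, the results support publishing unbiased noisy margins alongside any consistent table derived from them, especially when users will add up releases from many areas.
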